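# Dimension Reduction for $k$-means Clustering of Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\Delta$-point is a point of $\mathbb R^d$ with at most $\Delta$ missing entries. We ask how many coordinates are needed to represent a set of $\Delta$-points by incomplete points, so that the $k$-means cost of every clustering is preserved within a factor $1\pm\varepsilon$. For complete data and constant $\varepsilon$, the answer is $\Theta(\log k)$. We show that for $\Delta$-points it is $\min\{k\Delta,\Delta^2\log k\}$, up to a factor $O(\log(\Delta+1))$. The upper bound is achieved in polynomial time, and the lower bound comes from group testing. The main step is a deterministic algorithm that fills in all but $O(k\Delta/\varepsilon)$ columns of the data while preserving the cost of every clustering. This number of columns is optimal. As an application, we obtain an approximation scheme for $k$-means clustering of $\Delta$-points under constraints such as capacities.

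## 1 Introduction

Data is usually prepared before it is clustered. Missing values are imputed, and the dimension is reduced. For complete data the second step is well understood: a random projection to $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserves the $k$-means cost of every partition into $k$ clusters [MMR19].

Gao, Langberg, and Schulman [GLS08] model a record with at most $\Delta$ missing entries as an axis-parallel affine subspace, called a *$\Delta$-point*. Its distance to a center is measured on its specified coordinates. Eiben, Fomin, Golovach, Lochet, Panolan, and Simonov [EFG+21] gave the first approximation scheme for $k$-means clustering of $\Delta$-points for general $\Delta$.

In this model both preparatory steps break down. The right value for a missing entry depends on the cluster that the point will join. A linear combination of entries is unknown as soon as one of its terms is, so a dense projection turns a point with one missing entry into a point with no specified entries. Moreover, when $k$ or $\Delta$ is part of the input, the optimum is NP-hard to approximate within any factor [LS13]. A polynomial-time reduction therefore cannot start from an approximate solution. This leads to the following question.

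> *How many columns of an incomplete data set have to stay incomplete, and how many columns are needed at all?*

Let $P$ be a set of $n$ $\Delta$-points. An *$\varepsilon$-embedding* of $P$ into dimension $m$ assigns to each point of $P$ a point with $m$ coordinates, some of which may be missing, so that the cost of every partition into at most $k$ clusters changes by a factor in $[1-\varepsilon,1+\varepsilon]$. Throughout, $k,d\ge2$, $\Delta\ge1$, and $0<\varepsilon\le1/4$. Our main result is the following.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, with probability at least $2/3$, computes an $\varepsilon$-embedding of a given set of $\Delta$-points into either of the following dimensions:*

* *(a) $O(k\Delta/\varepsilon+\varepsilon^{-2}\log(k/\varepsilon))$, where all images are again $\Delta$-points;*
* *(b) $O(\varepsilon^{-5}\Delta^2\log(k\Delta))$.*

*Conversely, for all $k\ge5$ and $\Delta$ there is an instance for which every $\varepsilon$-embedding has dimension*
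$$\Omega\left(\min\left\{k\Delta,\ \frac{\Delta^2\log k}{\log(\Delta+1)}\right\}\right).$$
*If every image has fewer than $\Delta(\Delta+3)/2$ missing entries, then the dimension is $\Omega(k\Delta)$.*

The running time is polynomial also in $k$, $\Delta$, and $1/\varepsilon$. For constant $\varepsilon$, the optimal dimension is thus $\Theta(k\Delta)$ if $\Delta$-points must remain $\Delta$-points. Without this requirement it is $\min\{k\Delta,\Delta^2\log k\}$, up to a factor $O(\log(\Delta+1))$. The lower bounds hold for nonlinear, data-dependent maps of any finite distortion.

The upper bounds combine two results. The first answers the question about imputation.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that finds a set $H$ of $O(k\Delta/\varepsilon)$ coordinates and fills in all missing entries outside $H$, so that the result is an $\varepsilon$-embedding. There are instances for which every $\varepsilon$-embedding obtained by filling in entries leaves $\Omega(k\Delta/\varepsilon)$ columns incomplete.*

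The second is a Johnson–Lindenstrauss theorem for $\Delta$-points, in which the map is chosen without seeing the data.

**Theorem 3.** *There is a random map into dimension $O(\varepsilon^{-4}\Delta^2\log d+\varepsilon^{-5}\Delta\log k)$ that, for every set of $\Delta$-points in $\mathbb R^d$, is an $\varepsilon$-embedding with probability at least $4/5$. For $d\ge6\Delta$, every random map with this property has dimension $\Omega(\min\{d,\ \Delta^2\log d/\log(\Delta+1)\})$, already for $k=2$.*

So, in contrast to complete data, a dimension independent of both $n$ and $d$ can only be reached by looking at the data.

Since embeddings preserve all clusterings, they also apply under constraints. Let $\mathcal F$ be a nonempty family of feasible assignments $P\to[k]$. Suppose that, for any $n\times k$ cost matrix, a cheapest member of $\mathcal F$ can be found in time $T_{\mathcal F}$. For upper and lower bounds on cluster sizes, for example, this is a minimum-cost flow problem.

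**Theorem 4.** *For $k$-means clustering of $\Delta$-points subject to $\mathcal F$, a $(1+\varepsilon)$-approximate solution can be found with probability at least $2/3$ in time $2^{O(\frac{k\Delta}{\varepsilon}\log\frac{k\Delta}{\varepsilon})}(n+T_{\mathcal F})$, after polynomial-time preprocessing.*

### 1.1 Related Work

The scheme of Eiben et al. [EFG+21] runs in time $2^{O(\frac{\Delta^7k^3}{\varepsilon}\log\frac{k\Delta}{\varepsilon})}n^2d$. Cho and Oh [CO21] improved this to $2^{O(\frac{\Delta^4k}{\varepsilon}(\log\frac\Delta\varepsilon+k))}nd$. Both treat the unconstrained problem. Theorem 4 allows constraints and has a smaller exponent, but its preprocessing is not linear-time. For complete data, constrained approximation schemes were given by Ding and Xu [DX20] and by Bhattacharya, Jaiswal, and Kumar [BJK18].

Marom and Feldman [MF19] constructed coresets for lines. Braverman, Jiang, Krauthgamer, and Wu [BJKW21] constructed coresets for $\Delta$-points of size $(\Delta k)^{O(\min\{\Delta,k\})}(\varepsilon^{-1}d\log n)^2$, and proved that a factor exponential in $\min\{\Delta,k\}$ is needed in bounds of this form. Theorem 1 shows that reducing the number of columns, rather than rows, incurs no such factor. The construction of [BJKW21] already uses random coordinate sets that avoid the missing entries of a point, as our Section 4 does.

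Dimension reduction for $k$-means on complete data was developed in [BZD10, CEM+15, BBC+19, MMR19]. Charikar and Waingarten [CW22] treat problems in which the centers are subspaces and the inputs are complete points. We are not aware of earlier results that reduce the dimension of $\Delta$-points, or the number of incomplete columns, while preserving all clustering costs.

Our lower bounds use cover-free families, the set systems behind non-adaptive group testing. For $N$ large in terms of $\Delta\ge2$, the smallest ground set of a $\Delta$-cover-free family of $N$ sets has size $O(\Delta^2\log N)$ and $\Omega(\Delta^2\log N/\log\Delta)$ [DR82, Rus94, Für96]. The logarithmic gap in Theorems 1 and 3 is the same as the gap between these classical bounds.

### 1.2 Overview of the Reduction

Suppose first that we know $O(k)$ good centers, and fill in every point from its nearest center. This can raise the cost of another clustering in two ways. Two centers may differ mainly on a few coordinates, so that points missing these coordinates can switch clusters cheaply. This is the phenomenon that Eiben et al. handle by discarding the $\Delta$ largest coordinates of the difference of two centers. Also, a single column may carry a large share of the cost. We show that $O(k\Delta/\varepsilon)$ columns account for both effects, simultaneously for all pairs of centers.

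Good centers cannot be computed in polynomial time. However, we only need centers that are good *outside $O(k\Delta/\varepsilon)$ columns*, and these can be extracted from a linear program. This gives Theorem 2, and projecting the completed columns gives Theorem 1(a).

To compress the incomplete columns, we let each new coordinate be a Gaussian combination of a random $\varepsilon/\Delta$ fraction of the old ones. It is missing whenever one of them is. The difficulty is that the cost of a cluster is not determined by pairwise distances: each coordinate is weighted by the inverse of the number of points that specify it. We write the cost as an integral over the level sets of these weights. After rounding, each level set is either all of $[d]$ or has size at most $\Delta/\varepsilon$, which permits a union bound. A regularity argument then removes the dependence on $n$.

## 2 Preliminaries

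For $v\in\mathbb R^d$ and $I\subseteq[d]$, let $v_I$ be $v$ with the coordinates outside $I$ set to zero. All norms are Euclidean. Point sets may contain repeated points, and $\sum_{\{x,y\}\subseteq C}$ ranges over unordered pairs. Inputs are rational, and continuous random variables are treated as exact reals.

### 2.1 Incomplete Points and Their Cost

Following [EFG+21], let $\mathbb H^d=(\mathbb R\cup\{?\})^d$. Let $M(x)$ be the set of missing coordinates of $x\in\mathbb H^d$. For $I\subseteq[d]$, a cluster $C$, and $c\in\mathbb R^d$, define
$$\operatorname{dist}_I(x,y)^2=\sum_{i\in I\setminus(M(x)\cup M(y))}(x_i-y_i)^2,\qquad f_I(C,c)=\sum_{x\in C}\operatorname{dist}_I(x,c)^2,$$
and $\operatorname{cost}_I(C)=\min_cf_I(C,c)$. We omit $I$ when $I=[d]$ and write $i$ for $\{i\}$. Let $C_i=\{x\in C:i\notin M(x)\}$. The *mean* $c(C)\in\mathbb R^d$ has as its $i$-th coordinate the average of $x_i$ over $C_i$, or $0$ if $C_i$ is empty.

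A *clustering* $\Pi$ is a partition of $P$ into at most $k$ parts. Its value is $\operatorname{val}_P(\Pi)=\sum_{C\in\Pi}\operatorname{cost}(C)$, and $\mathrm{OPT}$ is the minimum value. Costs are additive over coordinates. The usual identities for variance and the Euclidean triangle inequality give the following.

**Observation 5.**

1. $f_i(C,c)=\operatorname{cost}_i(C)+|C_i|(c_i-c(C)_i)^2$.
2. If $C_i\neq\emptyset$, then $\operatorname{cost}_i(C)=\frac1{|C_i|}\sum_{\{x,y\}\subseteq C}\operatorname{dist}_i(x,y)^2$. Hence $\operatorname{cost}(C)\ge\frac1{|C|}\sum_{\{x,y\}\subseteq C}\operatorname{dist}(x,y)^2$, with equality for complete points.
3. Filling in entries never decreases $\operatorname{cost}(C)$. Filling them in from $c(C)$ leaves it unchanged.
4. $\operatorname{dist}_{[d]\setminus M(z)}(x,y)\le\operatorname{dist}(x,z)+\operatorname{dist}(z,y)$.

### 2.2 Two Known Results

**Theorem 6** ([MMR19, Theorem 1.3]). *For a finite set of complete points, a scaled random sign matrix with $O(\varepsilon^{-2}\log(k/\varepsilon))$ rows is an $\varepsilon$-embedding with probability at least $9/10$.*

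The statement extends to repeated points by perturbing them and taking a limit.

The second result concerns volumetric spanners, introduced by Hazan and Karnin [HK16].

**Theorem 7** ([BMV23, Theorem 3.6]). *Given finitely many vectors in $\mathbb R^\kappa$, one can select at most $3\kappa$ of them in polynomial time, so that every given vector is a linear combination of the selected ones with a coefficient vector of norm at most $1$.*

## 3 Finding a Partial Completion

In this section we prove Theorem 2.

### 3.1 Anchors and Routes

The first lemma is our substitute for an approximate solution. Its proof adapts the filtering technique of Lin and Vitter [LV92].

**Lemma 8.** *In polynomial time one can compute a set $A\subseteq P$ of at most $4k$ anchors, a set $H_0$ of at most $12k\Delta$ coordinates, radii $r_x\geq 0$, and, for every $x\in P$, a distribution on pairs $(z,a)\in P\times A$, called the routes of $x$, such that:*

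1. *$\sum_xr_x^2\le4\,\mathrm{OPT}$, and $M(a)\subseteq H_0$ for every anchor $a$;*
2. *every route $(z,a)$ of $x$ satisfies $\operatorname{dist}(x,z)\le r_x$ and $\operatorname{dist}(z,a)\le r_x$;*
3. *for every $i\notin H_0$, a random route $(z,a)$ of $x$ has $i\in M(z)$ with probability at most $1/2$.*

*Proof.* Solve the linear program
$$\min\sum_{x,z\in P}\pi_{xz}\operatorname{dist}(x,z)^2\quad\text{subject to}\quad\sum_z\pi_{xz}=1,\quad0\le\pi_{xz}\le\omega_z,\quad\sum_z\omega_z\le k.$$
By Observation 5(2) and averaging, every cluster $C$ contains a point $z$ with $\sum_{x\in C}\operatorname{dist}(x,z)^2\le2\operatorname{cost}(C)$. So the program has value at most $2\,\mathrm{OPT}$. Put $r_x^2=2\sum_z\pi_{xz}\operatorname{dist}(x,z)^2$ and $B_x=\{z:\operatorname{dist}(x,z)\le r_x\}$. Then $\sum_xr_x^2\le4\,\mathrm{OPT}$, and Markov's inequality gives $\omega(B_x)\ge1/2$.

Initially no point has an owner. Process the points $x$ in nondecreasing order of $r_x$.

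* If the unowned points of $B_x$ have $\omega$-weight more than $1/4$, then $x$ becomes an anchor and their owner. Its only route is $(x,x)$.
* Otherwise the owned points of $B_x$ have weight at least $1/4$. A route of $x$ consists of one of these points $z$, chosen proportionally to $\omega_z$, and the owner $a$ of $z$.

Anchors own disjoint sets of weight more than $1/4$, so there are at most $4k$ of them. In the second case $\operatorname{dist}(z,a)\le r_a\le r_x$, which gives (2).

Let $H_0$ consist of the missing coordinates of the anchors, and of all $i$ with $\omega(\{z:i\in M(z)\})>1/8$. Since $\sum_z\omega_z|M(z)|\le k\Delta$, we have $|H_0|\le4k\Delta+8k\Delta$. The probability in (3) is zero for an anchor, and at most $(1/8)/(1/4)$ otherwise. ∎

The next lemma finds a small set of coordinates outside of which all differences of anchors are spread out. It is an analogue, for deleted coordinates, of the coherence-reducing reweighting of [CLM+15].

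**Lemma 9.** *Given $\kappa$ vectors in $\mathbb R^K$, an integer $s\geq 1$, and $\eta\in(0,1]$, one can find in polynomial time a set $H_1\subseteq K$ of size $O(\kappa s/\eta)$ such that*
$$\|v_{S\setminus H_1}\|^2\le\eta\,\|v_{K\setminus S}\|^2$$
*for every $v$ in the span of the vectors and every $S\subseteq K$ with $|S|\le s$.*

*Proof.* Let $b_i\in\mathbb R^\kappa$ list the $i$-th coordinates of the given vectors. Every $v$ in their span has the form $v_i=\langle u,b_i\rangle$ for some $u$. Apply Theorem 7 to the $b_i$, remove the selected set of coordinates $B_1$, and repeat. Stop after $s+\lceil s/\eta\rceil$ rounds, or when no coordinate is left. Let $H_1=B_1\cup B_2\cup\cdots$.

Let $i\notin H_1$. For every round $l$, we have $v_i=\sum_{j\in B_l}\alpha_jv_j$ with $\|\alpha\|\le1$, so $v_i^2\le\|v_{B_l}\|^2$. At least $s/\eta$ of the disjoint sets $B_l$ avoid $S$. Hence $v_i^2\le(\eta/s)\|v_{K\setminus S}\|^2$. Summing over $i\in S\setminus H_1$ finishes the proof. ∎

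### 3.2 Proof of Theorem 2

Let $\eta=\varepsilon/1200$. Apply Lemma 8, and fix one route $(z_x,a_x)$ for every point $x$. The anchors are complete on $K_0=[d]\setminus H_0$. Apply Lemma 9 to their restrictions to $K_0$, with $s=4\Delta$, and put $K_1=K_0\setminus H_1$. For $i\in K_1$ let
$$R_i=\sum_{x\in P}\operatorname{dist}_i(x,a_x)^2 .$$
Let $H_2$ consist of the $\lceil k\Delta/\eta\rceil$ coordinates of $K_1$ with the largest $R_i$, or of all of $K_1$ if it has fewer elements. The set $H=H_0\cup H_1\cup H_2$ has size $O(k\Delta/\varepsilon)$.

The algorithm replaces every missing entry $x_i$ with $i\notin H$ by $(a_x)_i$. No value decreases, so it remains to bound the increase.

**Claim 2.1.** *$R_i\le512\,\eta\,\mathrm{OPT}/(k\Delta)$ for every $i\notin H$.*

*Proof of Claim.* Let $(z,a)$ be any route of $x$. Let $v$ be the restriction of $a-a_x$ to $K_0$, and let $S=K_0\cap(M(x)\cup M(z)\cup M(z_x))$. On $K_0\setminus S$, both $a$ and $a_x$ are within distance $2r_x$ of $x$, so $\|v_{K_0\setminus S}\|\le4r_x$. By Lemma 9,
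$$\|v_{K_1}\|^2\le\|v_{K_0\setminus S}\|^2+\|v_{S\setminus H_1}\|^2\le32r_x^2 .$$
Therefore $\operatorname{dist}_{K_1\setminus M(z)}(x,a_x)\le2r_x+\|v_{K_1}\|\le8r_x$. Square this and take the expectation over the route. By Lemma 8(3), each coordinate of $K_1$ lies outside $M(z)$ with probability at least $1/2$. Thus $\operatorname{dist}_{K_1}(x,a_x)^2\le128r_x^2$. Summing over $x$ gives $\sum_{i\in K_1}R_i\le512\,\mathrm{OPT}$, and the claim follows from the choice of $H_2$. ∎

**Claim 2.2.** *For all $x,y\in P$,*
$$\sum_{i\in(M(x)\cup M(y))\setminus H}(a_x-a_y)_i^2\le3\eta\left(\operatorname{dist}(x,y)^2+4r_x^2+4r_y^2\right).$$

*Proof of Claim.* Let $v$ be the restriction of $a_x-a_y$ to $K_0$, and let $S=K_0\cap(M(x)\cup M(y)\cup M(z_x)\cup M(z_y))$. The left side is at most $\|v_{S\setminus H_1}\|^2\le\eta\|v_{K_0\setminus S}\|^2$. The points $a_x,z_x,x,y,z_y,a_y$ are all complete on $K_0\setminus S$. So $\|v_{K_0\setminus S}\|\le2r_x+\operatorname{dist}(x,y)+2r_y$, and Cauchy–Schwarz gives the claim. ∎

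**Claim 2.3.** *For a cluster $C$ and $i\notin H$, the completion increases $\operatorname{cost}_i(C)$ by at most*
$$\frac2{|C|}\sum_{\substack{\{x,y\}\subseteq C\\ i\in M(x)\cup M(y)}}(a_x-a_y)_i^2\;+\;2\,\frac{|C\setminus C_i|}{|C|}\,R_i .$$

*Proof of Claim.* Let $D=C\setminus C_i$. If $D$ is empty there is no increase, and if $C_i$ is empty the claim follows from Observation 5(2). Assume both are nonempty.

For $U\subseteq C$, let $\alpha_U$ be the average of the numbers $(a_x)_i$ over $x\in U$, and let $V_U$ be the sum of their squared deviations from $\alpha_U$. Let $\rho$ be the average of $x_i-(a_x)_i$ over $C_i$, so that $|C_i|\rho^2\le R_i$. Put $h=|D||C_i|/|C|$.

By the formula for the variance of a union of two sets, the increase is $V_D+h(\alpha_D-\alpha_{C_i}-\rho)^2$. The same formula gives $V_C-V_{C_i}=V_D+h(\alpha_D-\alpha_{C_i})^2$. Hence the increase is at most $2(V_C-V_{C_i})+2h\rho^2$. Writing $V_C$ and $V_{C_i}$ as sums over pairs and using $1/|C_i|\ge1/|C|$, we see that $2(V_C-V_{C_i})$ is at most the first term of the claim. Finally, $2h\rho^2$ is at most the second. ∎

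Fix a clustering $\Pi$, and sum Claim 2.3 over $C\in\Pi$ and $i\notin H$. By Claim 2.2 and Observation 5(2), the first terms contribute at most
$$6\eta\Big(\operatorname{val}_P(\Pi)+4\sum_xr_x^2\Big)\le102\,\eta\operatorname{val}_P(\Pi).$$
For every cluster, $\sum_i|C\setminus C_i|\le\Delta|C|$. So by Claim 2.1 the second terms contribute at most $1024\,\eta\,\mathrm{OPT}$. The total increase is at most $\varepsilon\operatorname{val}_P(\Pi)$.

**Optimality.** Split the coordinates into $k-1$ blocks of size $L=\lfloor\Delta/\varepsilon\rfloor\ge2\Delta$. For $|S|\le\Delta$, let $o_S$ be the origin with the entries in $S$ missing. The instance consists of all the points $o_S$ and the indicator vectors of the blocks.

Put all $o_S$ in one cluster and each indicator vector in a cluster of its own. This clustering has value zero. Since $o_\emptyset$ is complete, an embedding can fill in only zeros. Suppose that it completes a set $S$ of $\Delta$ columns inside one block. Move $o_S$ to the cluster of that block. The resulting clustering has value $(L-\Delta)/2$ before the completion and $L/2$ after it. The ratio is at least $1/(1-\varepsilon)>1+\varepsilon$, a contradiction. So every block keeps more than $L-\Delta\ge L/2$ incomplete columns. ∎

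## 4 Projecting by Random Tests

Let $p=\varepsilon/\Delta$. Choose *tests* $T_1,\dots,T_m\subseteq[d]$ by including each coordinate in each test independently with probability $p$. Let $\Phi$ be the $m\times d$ matrix whose entry $\Phi_{bi}$ is an independent $N(0,\frac1{pm})$ variable if $i\in T_b$, and zero otherwise. Sparse Gaussian matrices of this kind appear in [AC09]. Define $\varphi:\mathbb H^d\to\mathbb H^m$ by
$$\varphi(x)_b=\begin{cases}?&\text{if }T_b\cap M(x)\ne\emptyset,\\ \sum_{i\in T_b}\Phi_{bi}x_i&\text{otherwise.}\end{cases}$$
For $S\subseteq[d]$ and $v\in\mathbb R^d$ vanishing on $S$, put
$$Z_S(v)=\sum_{b:\,T_b\cap S=\emptyset}(\Phi v)_b^2 .$$

**Lemma 10.** *For every $t>0$,*
$$\Pr\Big[\big|Z_S(v)-(1-p)^{|S|}\|v\|^2\big|>t\|v\|^2\Big]\le2\exp\left(-\frac{pm\,t^2}{16+4t}\right).$$

*Proof.* Let $\|v\|=1$. Then $Z_S(v)$ is distributed as the average of $m$ independent copies of $W=\mathbf 1[T\cap S=\emptyset]\,\gamma^2\|v_T\|^2/p$, where $T$ is a test and $\gamma$ is an independent standard Gaussian. Since $v$ vanishes on $S$, we have $\mathbb EW=(1-p)^{|S|}$. Since $\|v_T\|\le1$ and $\mathbb E\|v_T\|^2=p$, for every integer $q\ge2$,
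$$\mathbb EW^q\le(2q-1)!!\,p^{1-q}\le\frac{q!}2\cdot\frac8p\cdot\Big(\frac2p\Big)^{q-2}.$$
The lemma now follows from the moment form of Bernstein's inequality [BLM13, Section 2.8]. ∎

### 4.1 Instances with Few Distinct Points

**Lemma 11.** *Let $Y$ be a set of $\Delta$-points, of which at most $\nu$ are distinct. Suppose that $pm\ge c_0\varepsilon^{-2}(\log\nu+\frac\Delta\varepsilon\log d)$ for a sufficiently large constant $c_0$. Then, with probability at least $19/20$, every $C\subseteq Y$ satisfies*
$$(1-4\varepsilon)\operatorname{cost}(C)\le\operatorname{cost}(\varphi(C))\le(1+\varepsilon)\operatorname{cost}(C).$$

*Proof.* For a pair $x,y\in Y$, let $S=M(x)\cup M(y)$, and let $v$ equal $x-y$ outside $S$ and zero on $S$. Let $L_{xy}$ be the span of $v$ and the unit vectors $e_i$ with $i\in S$. For $J\subseteq[d]$ put
$$\Gamma_J(x,y)=\sum_{b:\,T_b\cap J\ne\emptyset}\operatorname{dist}_b(\varphi(x),\varphi(y))^2 .$$
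We claim that, with probability at least $19/20$, the following hold for all pairs:

* (A) $\|\Phi u\|^2\le(1+\varepsilon)\|u\|^2$ for all $u\in L_{xy}$;
* (B) $\Gamma_J(x,y)\ge(1-3\varepsilon)\operatorname{dist}_J(x,y)^2$ whenever $|J|\le\Delta/\varepsilon$ or $J=[d]$.

For (A), it suffices that $|\|\Phi u\|^2-1|\le\varepsilon/2$ on a $\frac14$-net of the unit sphere of $L_{xy}$. There is such a net of size at most $9^{2\Delta+1}$, and we apply Lemma 10 to $Z_\emptyset(u)$ for each of its elements.

For (B), condition on the tests. Then $\Gamma_J(x,y)$ is distributed as $\sum_b\gamma_b^2\|v_{T_b}\|^2/(pm)$, where the sum is over the tests that meet $J$ and avoid $S$. The variable $Z_S(v_J)$ is distributed as the same sum with $\|v_{T_b\cap J}\|$ in place of $\|v_{T_b}\|$. So $\Gamma_J(x,y)$ stochastically dominates $Z_S(v_J)$. We apply Lemma 10 with $t=\varepsilon$, noting that $(1-p)^{|S|}\ge1-2\varepsilon$.

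In total there are at most $\nu^2\big(9^{2\Delta+1}+(d+1)^{\Delta/\varepsilon}+1\big)$ events. Each fails with probability at most $2e^{-pm\varepsilon^2/80}$, so the claim follows. Assume (A) and (B), and fix a nonempty $C\subseteq Y$.

**Upper bound.** Complete each $x\in C$ to a point $\tilde x$ using $c(C)$. Then $\Phi\tilde x$ is a completion of $\varphi(x)$, and $\tilde x-\tilde y\in L_{xy}$. By Observation 5 and (A),
$$\operatorname{cost}(\varphi(C))\le\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|\Phi(\tilde x-\tilde y)\|^2\le(1+\varepsilon)\operatorname{cost}(C).$$

**Lower bound.** Put $w_i=1/|C_i|$ if $0<|C_i|<(1-\varepsilon)|C|$, and $w_i=1/|C|$ otherwise. Then $w_i|C_i|\le1$ for all $i$, and $w_i|C_i|\ge1-\varepsilon$ whenever $C_i\neq\emptyset$.

Let $J(t)=\{i:w_i>t\}$. For $t<1/|C|$ this set is $[d]$. For $t\ge1/|C|$, each of its coordinates is missing in more than $\varepsilon|C|$ points of $C$, so $|J(t)|\le\Delta/\varepsilon$. Hence (B) applies to every $J(t)$.

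For each $i\in T_b$, coordinate $b$ is specified in at most $|C_i|\le1/w_i$ points of $\varphi(C)$. Observation 5(2) therefore gives
$$\begin{aligned}\operatorname{cost}(\varphi(C))&\ge\sum_{\{x,y\}\subseteq C}\ \sum_{b:\,T_b\neq\emptyset}\Big(\max_{i\in T_b}w_i\Big)\operatorname{dist}_b(\varphi(x),\varphi(y))^2\\&=\sum_{\{x,y\}\subseteq C}\int_0^\infty\Gamma_{J(t)}(x,y)\,dt\\&\ge(1-3\varepsilon)\sum_{\{x,y\}\subseteq C}\sum_iw_i\operatorname{dist}_i(x,y)^2\ \ge\ (1-4\varepsilon)\operatorname{cost}(C).\qquad∎\end{aligned}$$

### 4.2 Removing the Dependence on $n$

We split the instance into a part with few distinct points and a residual that no clustering can exploit. Refinement arguments of this type go back to Frieze and Kannan [FK99], and were used for complete $k$-means in [FSS13, BBC+19].

View $P$ as a vector in the Euclidean space indexed by its specified entries. Call a partition $\mathcal G$ of the points *homogeneous* if points in the same part have the same missing set. For such a partition, let $\operatorname{av}_{\mathcal G}$ be the orthogonal projection that replaces every row by the mean of its part. We write $\mathcal G\wedge\Pi$ for the common refinement of two partitions.

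**Lemma 12.** *There is a homogeneous partition $\mathcal G$ with at most $(d+1)^\Delta k^{1+1/\varepsilon^2}$ parts such that $R=P-\operatorname{av}_{\mathcal G}P$ satisfies $\|R\|^2\le\mathrm{OPT}$, and $\|\operatorname{av}_{\mathcal G\wedge\Pi}R\|^2\le\varepsilon^2\,\mathrm{OPT}$ for every clustering $\Pi$.*

*Proof.* Start with an optimal clustering, refined according to missing sets. It has at most $k(d+1)^\Delta$ parts, and $\|R\|^2\le\mathrm{OPT}$. As long as some $\Pi$ violates the last condition, replace $\mathcal G$ by $\mathcal G\wedge\Pi$. By Pythagoras, this decreases $\|R\|^2$ by $\|\operatorname{av}_{\mathcal G\wedge\Pi}R\|^2>\varepsilon^2\,\mathrm{OPT}$. So there are at most $1/\varepsilon^2$ steps, and each multiplies the number of parts by at most $k$. ∎

This partition is used only in the analysis.

**Lemma 13.** *Let $X=Y+R$, where the three arrays have the same missing entries, and $Y$ is constant on the parts of a homogeneous partition $\mathcal G$. For every clustering $\Pi$,*
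$$\Big|\sqrt{\operatorname{val}_X(\Pi)}-\sqrt{\operatorname{val}_Y(\Pi)+\|R\|^2}\Big|\le2\,\|\operatorname{av}_{\mathcal G\wedge\Pi}R\|.$$

*Proof.* Let $U$ be the linear space of arrays on which $\Pi$ has value zero. Then $\sqrt{\operatorname{val}_X(\Pi)}$ is the distance from $X$ to $U$. Put $\beta=\|\operatorname{av}_{\mathcal G\wedge\Pi}R\|$ and $R^\perp=R-\operatorname{av}_{\mathcal G\wedge\Pi}R$.

Both $Y$ and $U$ lie in the range of $\operatorname{av}_{\mathcal G\wedge\Pi}$, and $R^\perp$ is orthogonal to this range. So the distance from $Y+R^\perp$ to $U$ is $\sqrt{\operatorname{val}_Y(\Pi)+\|R\|^2-\beta^2}$. This number is within $\beta$ of each of the two square roots in the statement. ∎

From now on, $\mathcal G$ and $R$ are those of Lemma 12, and $Y=\operatorname{av}_{\mathcal G}P$. The map $\varphi$ is linear on points with a fixed missing set, so $\varphi(P)=\varphi(Y)+\varphi(R)$. Moreover, $\mathcal G$ is homogeneous for the images.

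**Lemma 14.** *If $pm\ge20\varepsilon^{-4}\ln(8k)$, then with probability at least $9/10$,*
$$\big|\|\varphi(R)\|^2-\|R\|^2\big|\le22\varepsilon\,\mathrm{OPT}\qquad\text{and}\qquad\|\operatorname{av}_{\mathcal G\wedge\Pi}\varphi(R)\|^2\le22\varepsilon^2\,\mathrm{OPT}\ \text{ for all }\Pi.$$

*Proof.* Let $\rho_x$ and $\rho'_x$ be the rows of $R$ and $\varphi(R)$, with zeros in the missing positions. Let $x,y$ lie in a part $G\in\mathcal G$ with missing set $S$, and put $\theta_G=(1-p)^{|S|}\in[1-\varepsilon,1]$. Define
$$\xi_{xy}=\max\Big\{0,\ \big|\langle\rho'_x,\rho'_y\rangle-\theta_G\langle\rho_x,\rho_y\rangle\big|-\varepsilon^2\|\rho_x\|\|\rho_y\|\Big\}.$$
Suppose first that $\rho_x$ and $\rho_y$ are unit vectors. We have $4\langle\rho'_x,\rho'_y\rangle=Z_S(\rho_x+\rho_y)-Z_S(\rho_x-\rho_y)$. By Lemma 10, for $t\ge\varepsilon^2$ the absolute value above exceeds $t$ with probability at most $4e^{-\lambda t}$, where $\lambda=pm\varepsilon^2/20\ge\varepsilon^{-2}\ln(8k)$. Integrating the tail gives $\mathbb E\xi_{xy}^2\le8e^{-\lambda\varepsilon^2}/\lambda^2\le\varepsilon^4/k$. By scaling, in general
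$$\mathbb E\xi_{xy}^2\le\frac{\varepsilon^4}k\|\rho_x\|^2\|\rho_y\|^2.$$

Let $\Xi_G=\big(\sum_{x,y\in G}\xi_{xy}^2\big)^{1/2}$, where the sum is over ordered pairs and includes $x=y$. By Jensen's inequality, both $\sum_x\xi_{xx}$ and $\sqrt k\sum_G\Xi_G$ have expectation at most $\varepsilon^2\|R\|^2$. So with probability at least $9/10$, both are at most $20\varepsilon^2\,\mathrm{OPT}$. Assume that this is the case.

The first assertion holds because $\big|\|\varphi(R)\|^2-\|R\|^2\big|\le(\varepsilon+\varepsilon^2)\|R\|^2+\sum_x\xi_{xx}$.

For the second, let $Q$ be a part of $\mathcal G\wedge\Pi$. Expanding the square and using Cauchy–Schwarz twice,
$$\frac1{|Q|}\Big\|\sum_{x\in Q}\rho'_x\Big\|^2\le\frac1{|Q|}\Big\|\sum_{x\in Q}\rho_x\Big\|^2+\varepsilon^2\sum_{x\in Q}\|\rho_x\|^2+\Big(\sum_{x,y\in Q}\xi_{xy}^2\Big)^{1/2}.$$
Sum over $Q$. The left side becomes $\|\operatorname{av}_{\mathcal G\wedge\Pi}\varphi(R)\|^2$. By Lemma 12, each of the first two terms on the right contributes at most $\varepsilon^2\,\mathrm{OPT}$. Every $G$ contains at most $k$ parts $Q$, so the last term contributes at most $\sqrt k\sum_G\Xi_G\le20\varepsilon^2\,\mathrm{OPT}$. ∎

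### 4.3 Proof of the Upper Bounds

*Proof of the upper bound in Theorem 3.* The instance $Y$ has at most $\nu=|\mathcal G|$ distinct points, and $\log\nu=O(\Delta\log d+\varepsilon^{-2}\log k)$. So for a suitable $m=O(\varepsilon^{-4}\Delta^2\log d+\varepsilon^{-5}\Delta\log k)$, the conclusions of Lemmas 11 and 14 hold together with probability at least $17/20$.

Fix a clustering $\Pi$, and put $V=\operatorname{val}_P(\Pi)\ge\mathrm{OPT}$ and $V'=\operatorname{val}_{\varphi(P)}(\Pi)$. Let
$$W=\operatorname{val}_Y(\Pi)+\|R\|^2,\qquad W'=\operatorname{val}_{\varphi(Y)}(\Pi)+\|\varphi(R)\|^2 .$$
Then:

* $|\sqrt V-\sqrt W|\le2\varepsilon\sqrt V$, by Lemmas 12 and 13;
* $|W'-W|\le4\varepsilon W+22\varepsilon V$, by Lemmas 11 and 14;
* $|\sqrt{V'}-\sqrt{W'}|\le10\varepsilon\sqrt V$, by Lemmas 13 and 14.

Hence $|V'-V|=O(\varepsilon)V$. It remains to rescale $\varepsilon$ by a constant. ∎

*Proof of the upper bounds in Theorem 1.* We use each result with accuracy $\varepsilon/3$. First apply Theorem 2. The value of a clustering is the sum of its values on $H$ and on $[d]\setminus H$, so these two groups of columns can be embedded separately. The second group is complete, and we apply Theorem 6 to it.

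Keeping the columns of $H$ gives (a). Applying Theorem 3 to them, with $|H|=O(k\Delta/\varepsilon)$ in place of $d$, gives total dimension
$$O\big(\varepsilon^{-4}\Delta^2\log(k\Delta/\varepsilon)+\varepsilon^{-5}\Delta\log k+\varepsilon^{-2}\log(k/\varepsilon)\big)=O(\varepsilon^{-5}\Delta^2\log(k\Delta)),$$
which is (b). The failure probability is at most $1/10+1/5<1/3$. ∎

## 5 Lower Bounds

Sets $F_1,\dots,F_N\subseteq[m]$ form a *$\Delta$-cover-free family* if none of them is contained in a union of at most $\Delta$ others. The following lemma is classical [DR82, Rus94, Für96]. We include the standard argument to obtain both statements in the form that we need.

**Lemma 15.** *A $\Delta$-cover-free family of $N>\Delta$ subsets of $[m]$ satisfies*
$$m\ge\min\left\{N-\Delta,\ \frac{\Delta^2\ln(N-\Delta)}{4\ln(e\Delta^2)}\right\}.$$
*If every union of $\Delta$ members has fewer than $\Delta(\Delta+3)/2$ elements, then $m\ge N-\Delta$.*

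*Proof.* Fix an integer $\tau\ge1$. Call a member *marked* if it has a nonempty subset of size at most $\tau$ that lies in no other member. There are at most $\sum_{j=1}^\tau\binom mj$ marked members.

Suppose that $F_1,\dots,F_\Delta$ are unmarked. Then $F_j\setminus(F_1\cup\dots\cup F_{j-1})$ has more than $\tau(\Delta-j+1)$ elements. Otherwise we could cut it into at most $\Delta-j+1$ pieces, each contained in another member, and so cover $F_j$ by at most $\Delta$ others. Thus $|F_1\cup\dots\cup F_\Delta|\ge\tau\Delta(\Delta+1)/2+\Delta$. If all unions of $\Delta$ members are smaller than this, we conclude that
$$N-\Delta\le\sum_{j=1}^\tau\binom mj .$$

Taking $\tau=1$ gives the second statement. For the first, take $\tau=\lceil2m/(\Delta(\Delta+1))\rceil\le m$, for which the condition on unions always holds. If $\tau=1$, we are done. Otherwise $\tau\le4m/\Delta^2$ and $m/\tau\le\Delta^2$, so $N-\Delta\le(em/\tau)^\tau\le(e\Delta^2)^{4m/\Delta^2}$. ∎

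The next two proofs use only that an embedding $x\mapsto x'$ preserves which clusterings have value zero. As before, $o_S$ is the origin with the entries in $S$ missing.

*Proof of the lower bounds in Theorem 1.* Let $d=(k-2)\Delta$, and split $[d]$ into $k-2$ blocks of size $\Delta$. For $i\in[d]$, let $y_i$ have entry $1$ at coordinate $i$, missing entries on the rest of the block of $i$, and zeros elsewhere. The instance consists of all $y_i$ and all $o_S$ with $|S|\le\Delta$.

Take one cluster for the points $o_S$, and one cluster for the points $y_i$ of each block. This clustering has $k-1$ parts and value zero. Hence there is a $c\in\mathbb R^m$ that agrees with every image $o'_S$ on its specified coordinates. Define
$$F_i=\{b\in[m]\setminus M(y'_i):(y'_i)_b\ne c_b\}.$$
Now move $o_S$ and $y_i$ to a new, $k$-th cluster. In the original instance, the value is zero exactly when $i\in S$. In the image, it is zero exactly when $F_i\subseteq M(o'_S)$. Therefore
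$$F_i\subseteq M(o'_S)\iff i\in S.\tag{1}$$
So $M(o'_S)$ contains $\bigcup_{j\in S}F_j$, and it contains no $F_i$ with $i\notin S$. The family $F_1,\dots,F_d$ is thus $\Delta$-cover-free, and every union of $\Delta$ members lies in the missing set of an image. Both bounds follow from Lemma 15 with $N-\Delta=(k-3)\Delta$. ∎

*Proof of the lower bound in Theorem 3.* For $i\in[d]$, consider the instance consisting of the unit vector $e_i$ and all $o_S$ with $|S|\le\Delta$. By averaging, some outcome of the random map is an embedding for at least $4d/5$ of these instances. Fix this outcome.

The images $o'_S$ do not depend on $i$, and they agree with a common vector $c$ as above. Define $F_i$ from $e'_i$. The clustering with the two parts $\{o_S,e_i\}$ and its complement shows that (1) holds for every successful $i$. We obtain a $\Delta$-cover-free family with $N-\Delta\ge d/2$, and Lemma 15 applies. ∎

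## 6 The Algorithm for Constrained Clustering

A central obstacle in [EFG+21] is that guessing $\Delta$ coordinates out of $d$ is too expensive. After Theorem 1(a), such guesses are affordable. We combine them with the sampling bound of Inaba, Katoh, and Imai [IKI94], and with the idea from [BJK18] of replacing points that are unlikely to be sampled by nearby known points.

**Lemma 16.** *Let $\Lambda=k\Delta d/\varepsilon$. After polynomial-time preprocessing, one can draw in time $\Lambda^{O(1)}n$ a random $c\in\mathbb R^d$ such that, for every fixed $C\subseteq P$, with probability at least $\Lambda^{-O(\Delta/\varepsilon)}$,*
$$f(C,c)\le(1+O(\varepsilon))\operatorname{cost}(C)+O(\varepsilon/k)\,\mathrm{OPT}.$$

*Proof.* We may assume that $C$ is nonempty and that no column of $P$ is entirely missing.

**Proxies.** For each column $i$, compute by dynamic programming a set $Q_i$ of at most $k$ optimal one-dimensional $k$-means centers. The costs of these solutions sum to at most $\mathrm{OPT}$. Fix routes $(z_x,a_x)$ from Lemma 8.

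The *proxy* $\hat x$ has the same missing set as $x$. On a specified coordinate $i\in M(z_x)\cup M(a_x)$, it takes the value in $Q_i$ closest to $x_i$. On the other specified coordinates, it agrees with $a_x$. By Observation 5(4),
$$\sum_x\operatorname{dist}(x,\hat x)^2\le4\sum_xr_x^2+\mathrm{OPT}\le17\,\mathrm{OPT}.$$
There are at most $4k(d+1)^\Delta(dk+1)^{2\Delta}=\Lambda^{O(\Delta)}$ distinct proxies.

**Sampling.** Let $\mu$ be the equal mixture of two distributions: a uniformly random distinct proxy, and a point $x$ drawn proportionally to $\operatorname{dist}(x,\hat x)^2$. If all these distances vanish, use only the first.

Put $\delta=\varepsilon^2/(kd)$. Obtain $\hat C$ from $C$ by replacing $x$ with $\hat x$ whenever $\operatorname{dist}(x,\hat x)^2\le\delta\,\mathrm{OPT}/|C|$. Each point that is kept has probability at least $\delta/(34|C|)$ of being drawn through the second distribution. Hence $\mu$ is at least $\Lambda^{-O(\Delta)}$ times the uniform distribution on $\hat C$. The total squared movement from $C$ to $\hat C$ is at most $\delta\,\mathrm{OPT}$. So for all $I$ and $c$,
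$$f_I(C,c)\le(1+\varepsilon)f_I(\hat C,c)+(2\delta/\varepsilon)\,\mathrm{OPT},\tag{2}$$
and the same holds with $C$ and $\hat C$ exchanged.

Apply the same construction to each column $i$ alone, with the closest elements of $Q_i$ as proxies. This gives a distribution $\mu_i$ on $\mathbb R$. If $C_i\neq\emptyset$, it also gives a multiset $\hat C^{(i)}$ satisfying the analogue of (2), such that $\mu_i$ is at least $\Lambda^{-O(1)}$ times the uniform distribution on $\hat C^{(i)}$. The distributions $\mu$ and $\mu_i$ do not depend on $C$.

**The center.** Draw $t=\lceil1/\varepsilon\rceil$ points from $\mu$. Let $I$ be the set of coordinates specified in all of them, and let $c$ equal their average on $I$. For each of the at most $t\Delta$ other coordinates $i$, draw $u,u'$ from $\mu_i$ and choose $c_i$ uniformly between them. At the price of a factor $\Lambda^{-O(\Delta/\varepsilon)}$ in probability, we may analyze these draws as uniform draws from $\hat C$ and $\hat C^{(i)}$.

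Complete $\hat C$ using its mean, and let $\bar x$ be the average of the $t$ completed samples. Then $\mathbb E\|\bar x-c(\hat C)\|^2=\operatorname{cost}(\hat C)/(t|C|)$, and $c$ agrees with $\bar x$ on $I$. By Markov's inequality and Observation 5(1), with probability at least $1/2$,
$$f_I(\hat C,c)\le\operatorname{cost}_I(\hat C)+2\varepsilon\operatorname{cost}(\hat C).$$

Now let $i\notin I$ with $C_i\ne\emptyset$. We claim that, with probability at least $(\varepsilon/4)^3$, the number $c_i$ is a $(1+4\varepsilon)$-approximate center of $\hat C^{(i)}$. This is clear if $\hat C^{(i)}$ has variance zero. Otherwise normalize it to mean $0$ and variance $1$, and put $s=\sqrt\varepsilon$.

Cantelli's inequality gives $\Pr[u\le s]\ge\varepsilon/2$, and Chebyshev's inequality gives $\Pr[u<-2/s]\le\varepsilon/4$. So $u\in[-2/s,s]$ with probability at least $\varepsilon/4$. By symmetry, the same bound holds for $u'\in[-s,2/s]$. When both events occur, the segment between $u$ and $u'$ meets $[-s,s]$ and has length at most $4/s$. Then $|c_i|\le2s$ with probability at least $\varepsilon/4$, which proves the claim.

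The draws for different coordinates are independent. So all these events occur together with probability $\varepsilon^{O(\Delta/\varepsilon)}$. When they do, we apply (2) in both directions, on $I$ and on each remaining coordinate, and obtain
$$f(C,c)\le(1+O(\varepsilon))\operatorname{cost}(C)+O(d\delta/\varepsilon)\,\mathrm{OPT}.$$
Since $d\delta/\varepsilon=\varepsilon/k$, the lemma follows. ∎

*Proof of Theorem 4.* Apply Theorem 1(a). It preserves the values of all feasible assignments, so it suffices to solve the reduced instance, in which $\Lambda=(k\Delta/\varepsilon)^{O(1)}$.

Draw $k$ centers independently by Lemma 16, and compute a cheapest feasible assignment to them. With probability at least $\Lambda^{-O(k\Delta/\varepsilon)}$, for every $j$ the $j$-th center satisfies the lemma for the $j$-th cluster of an optimal feasible assignment. The constrained optimum is at least $\mathrm{OPT}$, so in this case the assignment found is a $(1+O(\varepsilon))$-approximation. Repeat $\Lambda^{O(k\Delta/\varepsilon)}$ times, return the best assignment, and rescale $\varepsilon$. ∎

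## 7 Concluding Remarks

For $k$-means, the missing entries of any set of $\Delta$-points can be confined to $O(k\Delta/\varepsilon)$ columns, and this is optimal. For constant $\varepsilon$, the whole instance fits into $O(\min\{k\Delta,\Delta^2\log k\})$ dimensions. Several questions remain.

We did not close the factor $\log\Delta$ in Theorem 1. By (1), an embedding of dimension $O(\Delta^2\log k/\log\Delta)$ for large $k$ would give cover-free families of optimal order, which to our knowledge are not known to exist. We also expect that the factor $\varepsilon^{-5}$ in Theorem 1(b) can be reduced.

Our completion algorithm solves a linear program with $\Theta(n^2)$ variables. Can the guarantee of Theorem 2 be achieved in time $nd\cdot\operatorname{poly}(k\Delta/\varepsilon)$?

Finally, the upper bounds use that the $k$-means cost is a sum over coordinates. The lower bounds of Section 5 concern only clusterings of value zero, so they also hold for $k$-median and $k$-center. Can the lower bound be matched for $k$-median?
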